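# Nonlinear Bottlenecks Almost Always Win: The Gain of CoLA over Low-Rank Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

CoLA replaces a low-rank layer $BAX$ by an auto-encoder $B\sigma(AX)$ of the same width $r$. Liu et al. (2025) proved that this strictly lowers the approximation error when the target is close to a particular rank-one matrix. We prove that, under the same assumptions on $\sigma$ and $X$, the error is strictly lower for **almost every target**. For SiLU and GELU and nearly linear targets, we determine the gain up to a factor $1+o(1)$, which gives a **necessary and sufficient** condition for strict improvement. For sufficiently many Gaussian inputs and target noise of variance $v^2$, the smallest expected gain over all signals has order **exactly $v^2r^2$**. For SiLU on finite-precision inputs, we also reduce the dependence of CoLA's recovery bound on the number of tokens from $\sqrt n$ to $\sqrt{\log n}$.

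## 1 Introduction

Factorizing weight matrices reduces the cost of pre-training language models, but it usually reduces accuracy too. Liu et al. (2025) found that an activation placed between the two factors largely recovers that accuracy, with no extra parameters.

**Motivation:** The basic theoretical question is when such a layer fits a target better than every linear layer of the same rank. The best linear fit already uses all $r$ hidden units, so no unit is free to model the nonlinear residual.

**Limitations of state-of-art:** Theorem 3.3 of Liu et al. gives strict improvement when a single nonlinear feature already beats the whole linear fit. This excludes targets with several strong linear components and a small residual, and it leaves the size of the gain for such targets open. Results for general data (Yun et al., 2019; He et al., 2020) use a spare hidden unit.

**Contributions:**

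- We prove strict improvement on an open set of targets of full measure, with an explicit lower bound on the gain (Theorem 3.1).
- We find the asymptotic gain for nearly linear targets and characterize exactly when it vanishes (Theorem 3.2).
- We prove matching bounds on the gain that is guaranteed under Gaussian noise (Theorem 4.1).
- We give a recovery bound governed by the number of parameters (Theorem 4.2).

| | Liu et al. (2025) | This paper |
|---|---|---|
| Strict improvement | one feature beats the linear fit | almost every target |
| Criterion | sufficient | necessary and sufficient near linear targets |
| Gain under noise | not studied | $\Theta(v^2r^2)$ in the worst case |
| Noise term in recovery | $\gtrsim v\sqrt{r(n+d_{\rm out})}$ | $\tilde O\big(v\sqrt{r(d+d_{\rm out})}\big)$ |

*Table 1: Comparison of guarantees. The hypotheses for each row are in the corresponding theorem.*

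## 2 Related Work

**Nonlinear versus Linear Fits.** A linear decoder cannot beat the truncated SVD (Bourlard and Kamp, 1988), although nonlinear auto-encoders can detect structure that PCA misses (Conde Mendes et al., 2026). Yun et al. (2019) and He et al. (2020) beat linear regression using piecewise linear activations and a hidden layer wider than the output. Dong et al. (2025) state a separation in which the activation is chosen for the target. We fix the activation and allow no spare unit.

**Small-Weight Expansions.** Linearizing a unit by shrinking its weights is the argument of Liu et al. (2025, Proposition 3.1). Taylor expansions of an added unit underlie tests for neglected nonlinearity (Teräsvirta et al., 1993). Cancellation between units is known to create new limit functions (Petersen et al., 2021). The description of tensor degenerations by commutative algebras comes from the theory of border rank (Bläser and Lysikov, 2016). We use it to control all CoLA layers near a linear one.

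**Counting Arguments.** Our genericity lemma is a dimension count of the kind used by Sontag (2002). Our Gaussian width estimate combines the sign-pattern bound of Goldberg and Jerrum (1995) with standard chaining; see Zhang and Kileel (2023) for related covering bounds. Treating exponentiated weights as new variables on discrete inputs is due to Bartlett and Williamson (1996).

## 3 The Gain of a Nonlinear Bottleneck

### 3.1 A Motivating Example

Let $X$ have rows $z_1=(1,1,2)$ and $z_2=(1,-1,0)$. Both are orthogonal to $w=(1,1,-1)$. Take $r=2$ and the target with rows $z_1$ and $z_2+tw$, where $0<|t|\le\sqrt2$. The linear error is $\sqrt3|t|$. No rank-one matrix does better, so the criterion of Liu et al. does not apply.

Nevertheless, the nonlinear error has infimum zero. Let $\sigma(s)=s+c_2s^2+o(s^2)$ with $c_2\neq0$. Write $z_2+tw=z+\lambda z_1^2$ with $z\in\mathrm{row}(X)$ and $\lambda\ne0$. The first unit produces $z_1$ to any accuracy, and
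$$\frac{\lambda}{c_2\tau^2}\Big[\sigma\big(\tau z_1+\tfrac{c_2}{\lambda}\tau^2z\big)-\tau z_1\Big]\longrightarrow z+\lambda z_1^2\qquad(\tau\to0).$$
Thus the second unit carries its own linear feature together with the square of the first unit's feature.

### 3.2 Setting

Let $X\in\mathbb R^{d\times n}$ have columns $x_i$, let $Y\in\mathbb R^{d_{\rm out}\times n}$, and let $1\le r\le\min(\operatorname{rank}X,d_{\rm out})$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm. Activations and powers of feature vectors and matrices act entrywise. Define
$$\mathcal E_\sigma(r)=\inf_{A\in\mathbb R^{r\times d},\,B\in\mathbb R^{d_{\rm out}\times r}}\|Y-B\sigma(AX)\|,\qquad \mathcal G(Y)=\mathcal E_{\rm id}(r)^2-\mathcal E_\sigma(r)^2 .$$
We assume $\sigma(0)=0$ and $\sigma'(0)\neq0$, which gives $\mathcal G\ge0$. Rescaling $\sigma$ does not change $\mathcal G$, so we take $\sigma'(0)=1$.

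Let $L=\mathrm{row}(X)$ and let $P$ be the orthogonal projector onto $L^\perp$, acting on rows from the right. Put $Y_\perp=YP$ and $Y_\parallel=Y-Y_\perp$. Let $s_1\ge s_2\ge\cdots$ be the singular values of $Y_\parallel$, padded with zeros. Let the columns of $U\in\mathbb R^{d_{\rm out}\times r}$ be its leading left singular vectors, and set
$$Z=U^\top Y_\parallel,\qquad N=U^\top Y_\perp,$$
with rows $Z_j$ and $N_j$. By the Eckart–Young theorem, $UZ$ is an optimal linear fit.

We say that $(\sigma,X)$ has **order** $m\ge2$ if $\sigma(t)=t+c_2t^2+\dots+c_mt^m+o(t^m)$ and $m$ is the least $k$ for which $c_kh^kP$ is not identically zero for $h\in L$. We then write $q(h)=h^mP$. Ratios $0/0$ are read as $0$.

### 3.3 Theoretical Analysis

All proofs are in Appendix A.

**Theorem 3.1.** *Suppose that $(\sigma,X)$ has order $m$.*

*(a) For every $Y$ and every $1\le k<r$,*
$$\mathcal G(Y)\ \ge\ \sum_{j=k+1}^r\ \sup_{h\in\operatorname{span}(Z_1,\dots,Z_k)}\frac{\langle N_j,q(h)\rangle^2}{\|q(h)\|^2}.$$

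*(b) If $m$ is even and $Nq(h)^\top\ne0$ for some $h\in\mathrm{row}(Z)$, then $\mathcal E_\sigma(r)<\mathcal E_{\rm id}(r)$.*

*(c) If $r\ge2$ or $m$ is even, then $\mathcal E_\sigma(r)<\mathcal E_{\rm id}(r)$ for all $Y$ outside a closed set of Lebesgue measure zero.*

Liu et al. assume that $\sigma''(0)\ne0$, that the columns of $X$ are distinct and nonzero, and that $n>\operatorname{rank}X$. These assumptions give order 2. Otherwise $L$ would be a subalgebra of $\mathbb R^n$ that separates coordinates and vanishes at none of them, which forces $L=\mathbb R^n$.

Their theorem also has a condition on $Y$, which says that a certain rank-one matrix has error below $\mathcal E_{\rm id}(r)$. This requires $\|Y_\perp\|^2>s_2^2+\dots+s_r^2$. Part (c) removes the condition outside a null set.

For $\sigma$ analytic on $\mathbb R$ and $r\ge2$, we obtain a complete dichotomy. If $\sigma(L)\subseteq L$, then $\mathcal G\equiv0$. Otherwise the order is finite, and $\mathcal G>0$ almost everywhere.

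The restriction in (c) is needed. For $\sigma=\tanh$, $X=(1,2)$ and $r=d_{\rm out}=1$, every nonzero feature has slope in $(1,2)$. Hence $\mathcal G=0$ on the open set $y_2>2y_1>0$.

Next we determine the gain for SiLU and GELU, the activations used in CoLA. Define
$$\mathcal C(Z)=\{D^{-1}(DZ)^2P:\ D\in GL_r(\mathbb R)\},\qquad \Gamma(Y)=\sup_{F\in\mathcal C(Z)}\frac{\langle N,F\rangle^2}{\|F\|^2}.$$

**Theorem 3.2.** *Let $\sigma$ be SiLU or GELU, and let $n>d+r(d+1)$. The following holds for almost every $X$ whose columns lie in no half-space $\{x:w^\top x\ge0\}$ with $w\neq0$.*

*For each $\gamma>0$ there are $\rho_0,C_0>0$, depending only on $\sigma,X,r,\gamma$, such that if $s_r-s_{r+1}\ge\gamma s_1>0$ and $\rho:=\|Y_\perp\|/s_1\le\rho_0$, then*
$$(1-C_0\rho)\,\Gamma(Y)\le\mathcal G(Y)\le(1+C_0\rho)\,\Gamma(Y).$$
*For these targets, $\mathcal E_\sigma(r)=\mathcal E_{\rm id}(r)$ if and only if*
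$$\langle N_i,Z_j\odot Z_k\rangle=0\qquad\text{for all }i,j,k\le r.\tag{1}$$
*For fixed $Y_\parallel$, condition (1) imposes exactly $r^2(r+1)/2$ independent linear equations on $Y_\perp$.*

The theorem concerns the global infimum over unbounded weights. Its leading term $\Gamma$ is the same for both activations.

## 4 Noisy Targets

In this section $G$ has independent $\mathcal N(0,v^2)$ entries with $v>0$, and $c,C$ denote positive absolute constants.

### 4.1 The Guaranteed Gain

**Theorem 4.1.** *Let $r\ge2$ and $Y=M+G$, where the fixed signal $M$ may depend on $X$.*

*(a) If $(\sigma,X)$ has finite order, then $\mathcal G(Y)$ stochastically dominates $v^2\chi^2_{r-1}$ for every $M$. If also $n=\operatorname{rank}X+1$, then $\inf_M\mathbb E\,\mathcal G(Y)\le v^2r$.*

*(b) Let $\sigma$ be SiLU or GELU, and let $X$ have independent standard Gaussian entries with $n\ge Cd^2$. With probability at least $1-Ce^{-c\sqrt n}$ over $X$, every $M$ satisfies $\Pr_G[\mathcal G(Y)\ge cv^2r^2]\ge1-e^{-cr^2}$, and*
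$$cv^2r^2\le\inf_M\mathbb E_G\,\mathcal G(M+G)\le Cv^2r^2 .$$

So the bound for arbitrary inputs is sharp to within one degree of freedom, and well-spread inputs multiply it by a factor of order $r$.

### 4.2 Recovery

We now use the model of Liu et al. (2025, Theorem 3.4). Let $M_{\rm True}=B_{\rm True}\sigma(A_{\rm True}X)$ be fixed, and suppose that $\|Y-M_{\rm True}-G\|_2\le\epsilon$.

**Theorem 4.2.** *Let $\sigma$ be SiLU. Suppose that a positive multiple of $X$ has integer entries of absolute value at most $\Lambda$. For $t>0$, with probability at least $1-e^{-t^2/2}$, every $M^*=B^*\sigma(A^*X)$ with $\|Y-M^*\|\le\|Y-M_{\rm True}\|$ satisfies*
$$\|M^*-M_{\rm True}\|\le Cv\sqrt{r(d+d_{\rm out})\log(2rnd\Lambda)}+2vt+2\sqrt{2r}\,\epsilon .$$

This covers every minimizer and every fixed finite-precision input format. The earlier bound contains both a term of order at least $v\sqrt{rn}$ and the full residual $\mathcal E_\sigma(r)$. Neither appears here.

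## 5 Conclusions

Under the assumptions of Liu et al., a nonlinear bottleneck beats the linear one of the same width for almost every target. Near linear targets, the gain is governed by the correlations between the residual and products of the leading linear features.

## 6 Limitations

The results concern one layer and do not address training dynamics. Approaching the infimum may require large decoder weights, and ReLU is not covered. The necessity of (1) holds whenever the order is 2, but its sufficiency is proved only in the regime of Theorem 3.2, whose constants are not explicit. Theorem 4.2 is proved only for SiLU.

## A Proof of Theoretical Results

Call an $r\times n$ matrix **reachable** if it is a limit of matrices $T\sigma(AX)$ with $T\in\mathbb R^{r\times r}$. The reachable set is closed and is preserved by left multiplication by $r\times r$ matrices. Since $U^\top(Y-UZ)=N$, testing with $U(Z+F)$ gives
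$$\mathcal G(Y)\ge2\langle N,F\rangle-\|F\|^2\qquad\text{whenever }Z+F\text{ is reachable}.\tag{2}$$

### Proof of Theorem 3.1

Let $p$ be the Taylor polynomial of $\sigma$ of degree $m$. The polynomial map $h\mapsto p(h)(I-P)$ on $L$ has identity derivative at $0$. It therefore has a local inverse $\alpha(z)=z+O(\|z\|^2)$. By the definition of order, $p(h)P=c_mq(h)$ on $L$. Hence
$$\sigma(\alpha(z))=z+c_mq(z)+o(\|z\|^m)\qquad(z\in L,\ z\to0).\tag{3}$$

**(a)** For $j>k$, fix $h_j\in\operatorname{span}(Z_1,\dots,Z_k)$ and $t_j\ne0$, and put
$$\zeta_j=\tau h_j+\tau^m(c_m/t_j)Z_j .$$
Since $\sigma(sZ_i)/s\to Z_i$ as $s\to0$, the matrix with rows
$$Z_1,\dots,Z_k,\ \sigma(\alpha(\zeta_{k+1})),\dots,\sigma(\alpha(\zeta_r))$$
is reachable for each small $\tau\ne0$.

The vector $h_j$ is a combination of the first $k$ rows. Row operations can therefore replace row $j>k$ by
$$\frac{t_j}{c_m\tau^m}\big[\sigma(\alpha(\zeta_j))-\tau h_j\big]=Z_j+t_jq(h_j)+o(1),$$
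where we used (3) and $q(\zeta_j)=\tau^mq(h_j)+O(\tau^{2m-1})$.

Letting $\tau\to0$ shows that $Z+F$ is reachable, where $F_j=0$ for $j\le k$ and $F_j=t_jq(h_j)$ for $j>k$. By closedness, $t_j=0$ is also allowed. Maximizing (2) over the $t_j$ and $h_j$ proves (a).

**(b)** Fix $D\in GL_r(\mathbb R)$ and apply $\alpha$ and $q$ row by row. By (3),
$$\tau^{-1}D^{-1}\sigma(\alpha(\tau DZ))=Z+c_m\tau^{m-1}D^{-1}q(DZ)+o(\tau^{m-1}).$$
Suppose that $\mathcal G(Y)=0$. Since $m-1$ is odd, using both signs of $\tau$ in (2) gives
$$0=\langle N,D^{-1}q(DZ)\rangle=\sum_jg_j^\top Nq(D_jZ)^\top,\tag{4}$$
where the $D_j$ are the rows of $D$ and the $g_j$ are the columns of $D^{-1}$.

Doubling $D_1$ multiplies the first term by $2^{m-1}$ and leaves the others unchanged. So the first term vanishes. Every pair with $D_1g_1=1$ arises from some $D$, and for fixed $D_1\ne0$ these vectors $g_1$ span $\mathbb R^r$. Thus $Nq(h)^\top=0$ for all $h\in\mathrm{row}(Z)$.

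**(c)** Both errors are distances from $Y$ to fixed sets, so $\{\mathcal G=0\}$ is closed.

If $Y_\parallel$ is standard Gaussian on $L^{d_{\rm out}}$, its leading right singular direction is uniformly distributed in $L$. Since $q$ is a nonzero homogeneous polynomial map, $q(Z_1)\neq0$ for Lebesgue-almost every $Y_\parallel$.

Fix such a $Y_\parallel$ and suppose that $\mathcal G(Y)=0$. If $r\ge2$, part (a) gives $\langle N_2,q(Z_1)\rangle=0$. If $m$ is even, part (b) gives $\langle N_1,q(Z_1)\rangle=0$. Each is a nontrivial linear equation on $Y_\perp$. Fubini's theorem completes the proof. ∎

**Discussion.** The conclusion of (c) also holds if $r>\min(\operatorname{rank}X,d_{\rm out})$. In that case $r-1$ units approximate $Y_\parallel$. The last unit supplies a feature $f\notin L$, which lowers the error whenever $Y_\perp f^\top\ne0$.

### Proof of Theorem 3.2

By Lemma B.1, we may assume that $X$ is regular in the sense of Appendix B. Scale $Y$ so that $s_1=1$. Implied constants depend only on $\sigma,X,r,\gamma$, and $\rho$ is taken sufficiently small.

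Write $Z=SW$, where $S=\operatorname{diag}(s_1,\dots,s_r)$ and $W$ has orthonormal rows. Then $s_r\ge\gamma$ and $s_r^2-s_{r+1}^2\ge\gamma^2$. Replacing $D$ by $DS$ shows that $\mathcal C(Z)=S\,\mathcal C(W)$. Replacing $D$ by $tD$ shows that these sets are invariant under nonzero real scalars.

**Lower bound.** Let $F\in\mathcal C(Z)$ with $\langle N,F\rangle\ne0$. Scale it so that $\langle N,F\rangle=\|F\|^2$. Then $\|F\|\le\rho$, and $\|F\|^2$ equals the ratio in the definition of $\Gamma$.

By Lemma B.3(b), some matrix $Z+F+O(\|F\|^2)$ is reachable. Hence (2) gives $\mathcal G\ge(1-O(\rho))\|F\|^2$. Take the supremum over $F$.

**Upper bound, step 1: localization.** Consider any $(A,B)$ whose squared error is below $\mathcal E_{\rm id}(r)^2$ by an amount $g>0$. Let $\Pi$ be the orthogonal projector onto the row space of $\sigma(AX)$. Then $\operatorname{rank}\Pi\le r$ and
$$g\le\|Y\Pi\|^2-\|S\|^2.\tag{5}$$
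In particular, $\|Y_\parallel\Pi\|\ge\|S\|-\rho$.

Let $w_i$ be the right singular vectors of $Y_\parallel$, and put $\pi_i=\|w_i\Pi\|^2$. Since $\sum_i\pi_i\le r$,
$$2\sqrt r\rho\ \ge\ \sum_{i\le r}s_i^2(1-\pi_i)-\sum_{i>r}s_i^2\pi_i\ \ge\ \gamma^2\|W-W\Pi\|^2 .$$
We can therefore define $J$ by $W+J=(W\Pi W^\top)^{-1}W\Pi$. It satisfies $JW^\top=0$ and $\xi:=\|J\|=O(\sqrt\rho)$. The rows of $W+J$ are a basis of the row space of $\sigma(AX)$, so $W+J=T\sigma(AX)$ for some $T$.

**Step 2: expansion.** Put $R=Y-UZ$ and $K=J-JP$. We have
$$\Pi=(W+J)^\top(I+JJ^\top)^{-1}(W+J),\qquad Y(W+J)^\top=US+RJ^\top,\qquad U^\top R=N .$$
Expanding the inverse gives
$$\|Y\Pi\|^2=\|S\|^2+2\langle N,SJ\rangle-\|SJ\|^2+\|RJ^\top\|^2+O(\xi^3).$$
Moreover, $RJ^\top=(Y_\parallel-UZ)K^\top+Y_\perp J^\top$ has norm at most $s_{r+1}\|K\|+\rho\xi$. Using $N=NP$ and (5), we obtain
$$g\le2\langle N,SJP\rangle-\|SJP\|^2-\gamma^2\|K\|^2+O((\rho+\xi)\xi^2).\tag{6}$$
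The right side is at most $2\rho\xi-\gamma^2\xi^2/2$. Since $g>0$, it follows that $\xi=O(\rho)$.

**Step 3: passing to $\mathcal C(W)$.** Lemma B.3(a) gives $F\in\mathcal C(W)$ with $JP=F+O(\xi^2)$. Since $\xi^2=\|K\|^2+\|JP\|^2$ and $\xi$ is small, we get $\xi^2=O(\|K\|^2+\|SF\|^2)$.

Replacing $JP$ by $F$ in (6) costs $O(\rho\xi^2)$. The term $-\gamma^2\|K\|^2$ absorbs the part of the error involving $K$. Therefore
$$g\le2\sqrt\Gamma\,\|SF\|-(1-O(\rho))\|SF\|^2\le(1+O(\rho))\,\Gamma .$$
Taking the supremum over $(A,B)$ proves the upper bound.

**The criterion.** Choose $\rho_0$ with $C_0\rho_0<1$. Then $\mathcal G=0$ if and only if $\Gamma=0$. By the argument following (4), this holds exactly when $N(h^2)^\top=0$ for all $h\in\mathrm{row}(Z)$. Polarization turns this into (1).

Every quadratic form in $r$ independent linear forms is a linear combination of $r$ squares. By (7) below, the vectors $(Z_j\odot Z_k)P$ with $j\le k$ are therefore linearly independent. Since $U$ has rank $r$, the count of equations follows. ∎

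### Proof of Theorem 4.1

The matrices $Y_\parallel$ and $GP$ are independent. Conditionally on $Y_\parallel$, the matrix $N$ has the law of $U^\top MP+vG_0P$, where $G_0$ is a standard Gaussian $r\times n$ matrix.

For the upper bounds, fix a rank-$r$ matrix $M_0$ with rows in $L$ and all nonzero singular values equal to 1.

**(a)** Since $Y_\parallel$ has a density on $L^{d_{\rm out}}$, we have $q(Z_1)\neq0$ almost surely. Theorem 3.1(a) with $k=1$ bounds $\mathcal G/v^2$ below by a variable that is conditionally noncentral $\chi^2_{r-1}$. Such a variable stochastically dominates the central one.

For the upper bound, take $M=\lambda M_0$ and let $Q$ project onto the leading $r$ left singular vectors of $Y$. By Eckart–Young,
$$\mathcal G\le\|QY\|^2-\sum_{i\le r}s_i^2\le\|QY\|^2-\|QY_\parallel\|^2=\|QGP\|^2 .$$
As $\lambda\to\infty$, $Q$ converges to the projector onto the column space of $M_0$. By dominated convergence, the mean of the right side tends to $v^2r\operatorname{rank}P=v^2r$.

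**(b)** We first show that, with the stated probability, $X$ has three properties:

1. $\sum_ip(x_i)^2\ge cn\|H\|^2$ for every $p(x)=x^\top Hx+w^\top x$ with $H$ symmetric.
2. Every open half-space $\{x:w^\top x<0\}$ with $w\ne0$ contains a column.
3. $\sum_i(a^\top x_i)^4\le Cn$ for every unit vector $a$.

We have $\mathbb Ep^2\ge2\|H\|^2$, and Gaussian hypercontractivity gives $\mathbb Ep^4\le81(\mathbb Ep^2)^2$. By Paley–Zygmund, $\Pr[|p|\ge\|H\|]\ge1/324$.

The sets $\{|p|\ge t\}$ and the half-spaces form a class of VC dimension $O(d^2)$. By the VC uniform convergence theorem, all their empirical frequencies are within $1/648$ of their probabilities, except with probability $Ce^{-cn}$. This gives properties 1 and 2.

Chevet's inequality gives $\mathbb E\sup_{\|a\|=1}\|a^\top X\|_{\ell_4}\le C(\sqrt d+n^{1/4})$. The supremum is 1-Lipschitz in $X$, so property 3 fails with probability at most $e^{-c\sqrt n}$.

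Fix an $X$ with these properties, outside the null set of Theorem 3.2. By property 1, $(\sigma,X)$ has order 2.

*Lower bound.* For a unit vector $a$, write
$$u(a)=\frac{q(a^\top X)}{\|q(a^\top X)\|}=\theta_a\,q(a^\top X).$$
By property 3, $\theta_a^2\ge1/(Cn)$. If $a,b$ are unit vectors with $|a^\top b|\le1/2$, property 1 gives
$$\|u(a)-u(b)\|^2\ge cn\|\theta_aaa^\top-\theta_bbb^\top\|^2\ge\tfrac34cn(\theta_a^2+\theta_b^2)\ge c' .$$

Condition on $Y_\parallel$ and take $k=\lfloor r/2\rfloor$. Almost surely, the space $V=\{a:a^\top X\in\operatorname{span}(Z_1,\dots,Z_k)\}$ has dimension $k$. For $k\geq2$, it contains $e^{ck}$ unit vectors with pairwise inner products in $[-1/2,1/2]$. Sudakov's inequality then gives, for a standard Gaussian vector $g$,
$$\mathbb E\sup_{a\in V,\,\|a\|=1}|\langle g,u(a)\rangle|\ge c\sqrt k .$$
For $k=1$ this is immediate.

Let $\Phi(N)$ be the square root of the right side of Theorem 3.1(a). It is a 1-Lipschitz seminorm. By Cauchy–Schwarz,
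$$\mathbb E\,\Phi(G_0P)\ge c\sqrt{k(r-k)}\ge c'r .$$
Anderson's inequality says that shifting a centered Gaussian cannot increase the probability of a symmetric convex set. Together with Gaussian concentration, it gives
$$\Pr[\Phi(N)\le c'vr/2]\le\Pr[\Phi(G_0P)\le c'r/2]\le e^{-c'^2r^2/8}.$$
Both lower bounds follow.

*Upper bound.* Take $M=\lambda M_0$. For large $\lambda$, Theorem 3.2 with $\gamma=1/2$ gives $\mathcal G\le2\Gamma$ on the event $\|G\|\le\sqrt\lambda$. We always have $\mathcal G\le\mathcal E_{\rm id}(r)^2\le\|G\|^2$. So the complementary event contributes $o(1)$ to the mean as $\lambda\to\infty$.

Conditionally on $Y_\parallel$, the set $\mathcal C(Z)$ lies in the image of the map $(T,D)\mapsto T(DZ)^2P$. This map is cubic in $2r^2$ variables. Since $MP=0$, Lemma B.4 gives $\mathbb E\,\Gamma\le Cv^2r^2$. Let $\lambda\to\infty$. ∎

### Proof of Theorem 4.2

Let $E=M^*-M_{\rm True}$, which has rank at most $2r$. As in reduced-rank regression (Bunea et al., 2011), comparing the two losses gives
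$$\|E\|^2\le2\langle Y-M_{\rm True},E\rangle\le2\langle G,E\rangle+2\sqrt{2r}\,\epsilon\|E\| .$$
It remains to bound $\langle G,E\rangle/\|E\|$ uniformly.

Absorb the scale of $X$ into $A$, so that $X$ has integer entries. Following Bartlett and Williamson (1996), introduce the variables $e^{A_{jl}}$. Then $e^{(AX)_{ji}}=m^+_{ji}/m^-_{ji}$, where the $m^\pm_{ji}$ are positive monomials of degree at most $d\Lambda$ in these variables. Thus
$$\mathrm{SiLU}((AX)_{ji})=(AX)_{ji}\,\frac{m^+_{ji}}{m^+_{ji}+m^-_{ji}} .$$

For any matrix $H$, multiply $\langle H,B\sigma(AX)-M_{\rm True}\rangle$ by all $rn$ denominators. This preserves the sign. The result is a polynomial of degree at most $rnd\Lambda+2$ in $r(2d+d_{\rm out})$ variables. Lemma B.4 completes the proof. ∎

## B Auxiliary Lemmas

In Lemmas B.1–B.3, $\sigma$ is the normalized SiLU $t+t\tanh(t/2)$ or the normalized GELU $t+t\operatorname{erf}(t/\sqrt2)$. In both cases:

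- $\sigma(t)=t+\sum_{k\ge1}c_{2k}t^{2k}$ for $|t|\le1$;
- every $c_{2k}$ is nonzero, and $\sum_k|c_{2k}|<\infty$;
- $\sigma(t)-2\max(t,0)$ is bounded.

Implied constants in these lemmas depend only on $\sigma,X,r$.

Let $\mathcal P$ be the closure, among polynomials of degree at most $2r$ on $\mathbb R^d$, of the set of polynomials
$$w^\top x+\sum_{j=1}^rb_j\sum_{k=1}^rc_{2k}(a_j^\top x)^{2k}.$$
It is a closed semialgebraic cone of dimension at most $d+r(d+1)$, and it is invariant under adding linear forms. Shrinking the $a_j$ and rescaling the $b_j$ shows that it contains every $\sum_{j\le r}b_j(a_j^\top x)^2$.

Call $X$ **regular** if:

- (R1) $L$ contains no nonzero vector with nonnegative entries;
- (R2) $\sigma(a^\top X)\notin L$ for all $a\neq0$;
- (R3) no nonzero $p\in\mathcal P$ vanishes at all columns of $X$.

Condition (R3) implies $\operatorname{rank}X=d$. Put $R_0=\max(1,\max_i\|x_i\|)$. Let $[p]$ be the largest supremum norm of a homogeneous part of $p$ on the ball of radius $R_0$, and write $p(X)=(p(x_i))_i$.

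By (R3) and compactness, there is $\kappa>0$ with $\|p(X)\|\ge\kappa[p]$ on $\mathcal P$. Minimizing over added linear forms gives
$$\|p(X)P\|\ge\kappa[p]\qquad\text{for every }p\in\mathcal P\text{ with no linear part}.\tag{7}$$

**Lemma B.1.** *If $n>d+r(d+1)$, then almost every $X$ satisfying the half-space condition of Theorem 3.2 is regular.*

*Proof.* The half-space condition gives (R1).

For the other two conditions, consider a smooth family $f_\theta$ of nonzero analytic functions on $\mathbb R^d$, indexed by a manifold of dimension $\ell<n$. We claim that, for almost every $X$, no $f_\theta$ vanishes at all columns.

At a zero $x_i$ of $f_\theta$, some multi-index $\beta_i$ satisfies $\partial^{\beta_i}f_\theta(x_i)=0$ and $\nabla\partial^{\beta_i}f_\theta(x_i)\ne0$. Fix $\beta_1,\dots,\beta_n$. The $i$th equation has nonzero gradient in $x_i$ and involves no other column. So the pairs $(\theta,X)$ satisfying these conditions form a manifold of dimension $\ell+nd-n<nd$, whose projection to $X$ is null. A countable union proves the claim.

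For (R2), apply the claim to $\sigma(a^\top x)-w^\top x$ with $a\ne0$, where $\ell=2d<n$. For (R3), apply it to each of finitely many smooth strata of $\mathcal P\setminus\{0\}$. ∎

**Lemma B.2.** *For regular $X$ there are $\delta,\eta>0$ with the following properties.*

*(a) If $\|a_1\|,\dots,\|a_r\|\le\delta$, $b\in\mathbb R^r$ and $f=\sum_jb_j\sigma(a_j^\top X)$, then*
$$\Big\|\sum_jb_ja_ja_j^\top\Big\|_2+\Big\|f-\sum_jb_ja_j^\top X\Big\|=O(\|fP\|).$$

*(b) If $\|a\|\ge\delta$, then $\|\sigma(a^\top X)P\|\ge\eta\|\sigma(a^\top X)\|$.*

*Proof.* (a) Put
$$\mu_k(x)=\sum_jb_j(a_j^\top x)^{2k},\qquad\nu=\max_{1\le k\le r}[\mu_k],\qquad p=\sum_{k=1}^rc_{2k}\mu_k .$$
By (7), $\|p(X)P\|\ge\kappa'\nu$, where $\kappa'=\kappa\min_{k\le r}|c_{2k}|$.

Fix $x$ with $\|x\|\le R_0$ and write
$$\prod_j\big(t-(a_j^\top x)^2\big)=t^r-\sum_{l=1}^re_lt^{r-l}.$$
Then $\mu_k(x)=\sum_le_l\mu_{k-l}(x)$ for $k>r$, and $\sum_l|e_l|\le\theta:=(1+\delta^2R_0^2)^r-1$. If $\theta\le1$, induction gives $|\mu_k(x)|\le\theta\nu$ for all $k>r$. For small $\delta$, it follows that
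$$\Big\|f-\sum_jb_ja_j^\top X-p(X)\Big\|\le\sqrt n\,\theta\nu\sum_k|c_{2k}|\le\kappa'\nu/2 .$$
Thus $\nu\le2\|fP\|/\kappa'$. Both terms in the statement are $O(\nu)$.

(b) By (R2), the ratio $\|\sigma(a^\top X)P\|/\|\sigma(a^\top X)\|$ is continuous and positive for $a\ne0$. If $\|a\|\to\infty$ and $a/\|a\|\to e$, then $\sigma(a^\top X)/\|a\|\to2\max(e^\top X,0)$. By (R1) and $\operatorname{rank}X=d$, this limit is nonzero and lies outside $L$. Compactness gives the claim. ∎

**Lemma B.3.** *Let $X$ be regular. The following hold uniformly over $W\in\mathbb R^{r\times n}$ with orthonormal rows in $L$.*

*(a) If $T\sigma(AX)=W+J$ and $\xi=\|J\|$ is sufficiently small, then $JP=F+O(\xi^2)$ for some $F\in\mathcal C(W)$.*

*(b) If $F\in\mathcal C(W)$ is sufficiently small, then some matrix $W+F+O(\|F\|^2)$ is reachable.*

*Proof.* For $D\in GL_r(\mathbb R)$, define a product on $\mathbb R^r$ by
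$$u*u'=D^{-1}(Du\odot Du'),$$
and extend it to matrices column by column. Let $\beta$ be its norm as a bilinear map. The product is commutative and associative, and its $k$th power is $D^{-1}(Du)^k$. Hence
$$\|D^{-1}(Du)^k\|\le\beta^{k-1}\|u\|^k .$$
The entries of $Du$ are the eigenvalues of $u'\mapsto u*u'$, so they have absolute value at most $\beta\|u\|$.

Suppose that $\beta\le1/2$ and that the columns of $W'$ have norm at most 2. Summing the Taylor series then gives
$$D^{-1}\sigma(DW')=W'+c_2\,W'*W'+O(\beta^2).\tag{8}$$
The error does not depend on the condition number of $D$. Note also that $\mathcal C(W)$ is the set of all matrices $c_2(W*W)P$ as $D$ varies.

(a) Since $W+J$ has rank $r$, $T$ is invertible. Put $D=T^{-1}$, and let $a_j^\top$ be the rows of $A$.

Row $j$ of $\sigma(AX)$ is $f_j=D_j(W+J)$. It satisfies $\|f_jP\|\le\xi\|D_j\|$ and $\|f_j\|\ge(1-\xi)\|D_j\|>0$. For small $\xi$, Lemma B.2(b) therefore forces $\|a_j\|<\delta$.

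Now apply Lemma B.2(a) to each row of $T\sigma(AX)$. This gives
$$W':=TAX=W+O(\xi),\qquad\Big\|\sum_jT_{ij}a_ja_j^\top\Big\|_2=O(\xi)\quad(i\le r).$$
For $u\in\mathbb R^r$, the vector $x=X(W')^\dagger u$ satisfies $\|x\|=O(\|u\|)$ and $Ax=Du$. Hence
$$(u*u)_i=\sum_jT_{ij}(a_j^\top x)^2=O(\xi\|u\|^2).$$
By polarization, $\beta=O(\xi)$. Since $DW'=AX$ and $W'P=0$, equation (8) yields
$$JP=c_2(W'*W')P+O(\xi^2)=c_2(W*W)P+O(\xi^2).$$

(b) Write $F=c_2(W*W)P$ and put $E=WX^\dagger$, so that $EX=W$. Each coordinate of $x\mapsto(Ex)*(Ex)$ is a linear combination of $r$ squares, so it belongs to $\mathcal P$. By (7), $(Ex)*(Ex)=O(\|F\|\|x\|^2)$. Taking $x=XW^\top u$ gives $Ex=u$, and therefore $\beta=O(\|F\|)$.

Set $W'=W-c_2(W*W)(I-P)$. Its rows lie in $L$, so $D^{-1}\sigma(DW')$ is reachable. Since $W'=W+O(\beta)$, equation (8) shows that this matrix equals $W+F+O(\beta^2)$. ∎

**Lemma B.4.** *Let $\Theta\subseteq\mathbb R^\ell$, and let $f$ map $\Theta$ to a Euclidean space. Suppose that, for every vector $y$, the sign of $\langle y,f(\theta)\rangle$ agrees on $\Theta$ with that of a polynomial in $\theta$ of degree at most $k$, where $k\ge1$. For a standard Gaussian vector $g$, put*
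$$\omega=\sup_{f(\theta)\ne0}\frac{|\langle g,f(\theta)\rangle|}{\|f(\theta)\|}.$$
*Then $\mathbb E\omega^2\le C\ell\log(2k)$, and $\Pr[\omega>C\sqrt{\ell\log(2k)}+t]\le e^{-t^2/2}$ for $t>0$.*

*Proof.* Any $s\ge\ell$ polynomials of degree at most $k$ in $\ell$ variables realize at most $(8eks/\ell)^\ell$ sign vectors. This is Warren's bound in the form given by Goldberg and Jerrum (1995). Hence the half-spaces $\{y:\langle y,f(\theta)\rangle>0\}$ have VC dimension at most $V=C\ell\log(2k)$.

Under any probability measure, a class of indicators with VC dimension at most $V$ has an $L^2$ cover of radius $\varepsilon\in(0,1)$ and size at most $(2/\varepsilon)^{CV}$ (Vershynin, 2018, Theorem 8.3.18).

Under the Gaussian measure, half-spaces with unit normals $u,u'$ have squared $L^2$ distance $\angle(u,u')/\pi\ge\|u-u'\|/\pi$. The vectors $\pm f(\theta)/\|f(\theta)\|$ therefore have Euclidean covering numbers at most $(C/\varepsilon)^{CV}$.

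Dudley's entropy integral gives $\mathbb E\omega\le C\sqrt V$. Since $\omega$ is 1-Lipschitz in $g$, Gaussian concentration gives both conclusions. ∎
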